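# A Short Proof of Logarithmic Regret in Spread Betting Markets with Informed Bettors

Claude

*Autonomous unpublished manuscript*

Birge, Feng, Keskin and Schultz showed that a market maker can defeat a strategic informed bettor by moving her spread line according to an *inertial policy*. The bettor's best response is a threshold rule with finite profit, the line converges to the true median, and the regret is logarithmic in the number of bets. We give a short, self-contained proof of this result, with the same assumptions, parameter range and threshold. The proof rests on one inequality: a bet from the myopic crowd does not increase the expected mispricing. The argument also covers every best response, shows that the logarithmic rate is exact for this policy, and repairs a step in the original proof.

*Key words:* spread betting market, market making, inertial policy, strategic agent, supermartingale, regret

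*History:* This version: January 2027.

---

## 1. Introduction

### 1.1. Background and Overview

In a spread betting market, a market maker ("she") posts a line, and bettors wager on whether an uncertain outcome will fall above or below it. If she does not know the median of the outcome, she must learn it from the bets. This exposes her to an informed bettor ("he"), who may bluff: he bets against his information in order to move the line, and exploits the line later.

Birge et al. (2021), henceforth BFKS, model this conflict and show that Bayesian updating incurs linear regret when the commission is small. Their remedy, the inertial policy, makes the line a slowly moving function of the net number of bets. Their main result has two parts. Their Theorem 3 identifies the informed bettor's best response to this policy, and their Theorem 4 establishes convergence of the line and $O(\log T)$ regret over $T$ bets. (All numbered references are to their version of April 14, 2020.)

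The original proof uses more than fifteen lemmas, spread over Section 4 and Appendices E–H, K and L. It solves three difference equations in closed form and estimates the resulting nested sums of products with Raabe's test. A separate analysis gives the threshold structure. This paper proves both theorems without those computations.

### 1.2. Summary of Results and Main Contributions

Let $\rho(z)$ be the mispricing, measured in probability, when the net number of bets is $z$. We check by calculus that a myopic bet does not increase $\rho$ in expectation (Lemma 1). This inequality telescopes: it says that an explicit function $\psi$ is nonincreasing, and hence nonnegative (Lemma 2). The conclusions then follow directly.

- The inequality itself gives convergence of the line and finiteness of the bettor's profit.
- The monotonicity of $\psi$ gives the threshold structure.
- The sign of $\psi$ bounds the regret by a harmonic sum. Together with a bound on the size of each move of the line, it also excludes bluffing.

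Theorems 1 and 2 below contain Theorems 3 and 4 of BFKS in full. Beyond elementary tools, we use only the almost sure convergence of bounded supermartingales.

There are three by-products. The guarantees hold against every best response. The expected error of the line is $\Theta(t^{-1/2})$ and the regret is $\Theta(\log T)$ (Corollary 1), rates that BFKS derive heuristically in their Section 4.4. Finally, we avoid a concavity claim in the original proof that can fail under its assumptions (Remark 1). Appendix B, which is independent of the rest, gives a short proof of their negative result on Bayesian policies.

### 1.3. Literature Review

**Market making with informed bettors.** The closest work is BFKS, and we know of no other proof of their result. The model, the policy and the constants $\bar r$ and $\bar z$ are theirs. So are the candidate value function, which we describe through its increments, and the plan of verifying it after a single-crossing lemma. What is new is the reduction of all the required estimates to Lemmas 1 and 2. Later work on learning by bookmakers, such as Zhu et al. (2024), treats other models.

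**Cost-function market makers.** Accounting for trades through a potential whose increments are prices is a standard idea in prediction markets (Hanson 2003, Chen and Pennock 2007, Abernethy et al. 2013). The potential $\Phi$ in Section 3.3 borrows this idea.

**Random walks with vanishing drift.** The net number of bets is a walk with drift of order $1/z$. Using logarithms and negative powers as test functions for such walks goes back to Lamperti (1960); see Menshikov et al. (2016) and Lo et al. (2022). On the positive integers, our key inequality is a discrete analogue of the superharmonicity of $1/|x|$ in dimension three and higher. Here it must hold at every state, because we use it to solve the bettor's control problem exactly.

## 2. Problem Formulation

We recall the model of BFKS. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Constants in $O$, $\Omega$ and $\Theta$ may depend on the problem inputs and the policy.

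### 2.1. Spread Betting Market

**Outcome and bets.** Under hypothesis $H_i$, $i\in\{0,1\}$, the outcome is $X=m_i+\epsilon$, with distribution function $F_i$ and density $f_i$. In period $t=1,2,\dots$, the market maker posts a line $s_t\in[s_L,s_H]$, where $s_L<m_0<m_1<s_H$. One anonymous bet $d_t\in\{-1,+1\}$ follows. It pays $1-c$ if $(X-s_t)d_t>0$ and $-1$ otherwise, where $c\in(0,1)$ is the commission rate. The expected payment on a bet $d$ at line $s$ is therefore

$$
(2-c)\Big[d\big(\tfrac12-F_i(s)\big)-\kappa\Big],\qquad \kappa:=\frac{c}{4-2c}. \tag{2.1}
$$

**Bettors.** The informed bettor knows $i$ and the market maker's policy. After seeing the history and $s_t$, he chooses $a_t\in\{-1,0,+1\}$, possibly at random. If $a_t\ne0$, then $d_t=a_t$. If $a_t=0$, he waits and a myopic bettor acts. That bettor draws a fresh signal from $F_i$ and bets $+1$ exactly when it exceeds $s_t$. Signals and randomizations are independent of $X$. A *bluff* is the action $-1$ under $H_1$, or $+1$ under $H_0$.

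**Best responses.** Let $V(T)$ be the informed bettor's expected profit over $T$ periods. A best response maximizes $\liminf_T V(T)$ if the supremum of this quantity over strategies is finite. Otherwise it maximizes $\liminf_T V(T)/T$.

### 2.2. Market Maker's Decision Problem

The market maker commits to a policy without knowing $i$. A clairvoyant would post $m_i$ and earn $c/2$ per bet. The regret is $cT/2$ minus the market maker's expected profit, so (2.1) gives

$$
\Delta_i(T)=(2-c)\sum_{t=1}^T\mathbb E\Big[d_t\big(\tfrac12-F_i(s_t)\big)\Big]. \tag{2.2}
$$

The worst-case regret is $\Delta(T)=\max_i\Delta_i(T)$, evaluated at best responses. The error of the line is $\mathfrak d_t=|s_t-m_i|$.

### 2.3. Assumptions

**Assumption 1.** *The density $f_\epsilon$ of $\epsilon$ is continuously differentiable and even, and $f_\epsilon(x)>0$ whenever $|x|\le\max\{s_H-m_0,\,m_1-s_L\}$.*

It follows that $f_0,f_1>0$ and $0<F_1<F_0<1$ on $[s_L,s_H]$, and that $F_0(s)=1-F_1(m_0+m_1-s)$.

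## 3. Analysis of the Inertial Policy

### 3.1. Preliminaries

**The policy.** Let $\bar m=(m_0+m_1)/2$, and define $r_0>2$ by $1/r_0=\frac12-F_1(\bar m)=F_0(\bar m)-\frac12$. Given a parameter $r>0$, define $\tilde s:\mathbb R\to(m_0,m_1)$ by

$$
F_1(\tilde s(x))=\frac12-\frac1{r_0+rx}\quad(x\ge0),\qquad
F_0(\tilde s(x))=\frac12+\frac1{r_0-rx}\quad(x\le0). \tag{3.1}
$$

This function is continuous and strictly increasing, with $\tilde s(0)=\bar m$. The inertial policy posts $s_t=\tilde s(Z_t)$, where $Z_{t+1}=Z_t+d_t$. The initial state is $Z_1=0$ unless stated otherwise.

The *mispricing* under $H_1$ is
$$
\rho(x):=\tfrac12-F_1(\tilde s(x))\in(0,\tfrac12).
$$
It is strictly decreasing and equals $1/(r_0+rx)$ for $x\ge0$.

**The constants.** As in equations (G.1)–(G.4) of BFKS, put

$$
\zeta_0=\max\Big\{1,\max_{[m_0,m_1]}\frac{f_1}{f_0}\Big\},\qquad
\zeta_1=\min_{[m_0,m_1]}\frac1{f_0}\Big(\frac{f_1'}{f_1}-\frac{f_0'}{f_0}\Big),\qquad
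\bar r=\min\Big\{2,\frac{2\kappa r_0}{\zeta_0},\frac{2r_0}{\zeta_1^-}\Big\}>0,
$$

where division by zero gives $+\infty$, and

$$
\bar z=\inf\Big\{z\in\mathbb Z:\ \frac{\rho(z-1)}{2\rho(z)}-\rho(z)-\rho(z-1)>\frac12-2\kappa\Big\}. \tag{3.2}
$$

### 3.2. Performance of the Inertial Policy

Let $J^i(z)$ be the supremum of $\liminf_TV(T)$ over all strategies under $H_i$, when $Z_1=z$.

**Theorem 1.** *Let $c\in(0,1)$, $r\in(0,\bar r)$ and $i\in\{0,1\}$. Then $\bar z\in\mathbb Z\cup\{-\infty\}$, and the following hold.*

1. *(bounded profit) $J^i(z)<\infty$ for every $z\in\mathbb Z$.*
2. *(threshold strategy) From every initial state, $\xi_i^*$ is a best response, where $\xi_1^*(z)=\mathbb I\{z<\bar z\}$ and $\xi_0^*(z)=-\mathbb I\{z>-\bar z\}$.*
3. *(no bluffing) Every best response almost surely never bluffs, and waits in the states where $\xi_i^*$ waits.*

**Theorem 2.** *Under the same conditions, the following hold against every best response.*

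1. *(convergence) Almost surely, $Z_t\to+\infty$ under $H_1$, $Z_t\to-\infty$ under $H_0$, and $\mathfrak d_t\to0$.*
2. *(rate) The series $\sum_t\mathbb E\,\mathfrak d_t$ diverges, and $\sum_{t\le T}\mathbb E\,\mathfrak d_t=O(\sqrt{T\log T})$.*
3. *(logarithmic regret) For every $T$,*
$$
\Delta(T)\le(4-2c)\sum_{k=0}^{T-1}\frac1{r_0+rk}=O(\log T).
$$

The symmetry of $f_\epsilon$ gives $\tilde s(-z)=m_0+m_1-\tilde s(z)$ and $F_0(\tilde s(z))=\frac12+\rho(-z)$. Reversing the signs of $Z_t$, $d_t$ and $a_t$ thus turns the problem under $H_0$ into the problem under $H_1$, with the same profit, regret and errors. **We work under $H_1$ for the rest of this section.**

### 3.3. The Mispricing as a Supermartingale

At state $z$, a myopic bet is $+1$ with probability $p(z)=\frac12+\rho(z)$ and $-1$ with probability $q(z)=\frac12-\rho(z)$. For $u:\mathbb Z\to\mathbb R$, define

$$
Lu(z):=p(z)u(z)-q(z)u(z-1).
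$$

If $U(z+1)-U(z)=u(z)$ for all $z$, then $Lu(z)$ is the expected change of $U$ caused by a myopic bet at $z$. Let $\delta(z):=\rho(z)-\rho(z+1)>0$. Since $\rho$ is bounded, $\sum_{z\in\mathbb Z}\delta(z)<\infty$.

**Lemma 1.** *If $0<r<\bar r$, then $L\delta\ge0$ and $\delta<\kappa$ on $\mathbb Z$.*

The proof is a short calculation, given in Appendix A. It is the only place where $r<\bar r$ is used.

**Lemma 2.** *The function $\psi:=L\rho-\rho^2$ is nonincreasing and nonnegative on $\mathbb Z$.*

*Proof.* We have $\psi(z)=\rho(z)^2-q(z)\delta(z-1)$. Hence
$$
\psi(z)-\psi(z+1)=\big[\rho(z)+\rho(z+1)+q(z+1)\big]\delta(z)-q(z)\delta(z-1)=L\delta(z)\ge0 .
$$
Since $\psi(z)\to0$ as $z\to+\infty$, it follows that $\psi\ge0$. ∎

These two lemmas control the market whenever the informed bettor does not bluff.

**Proposition 1.** *Suppose that $Z_1=z_1$ and that the informed bettor almost surely never bluffs. Then $\rho(Z_t)$ is a supermartingale, $Z_t\to\infty$ almost surely, and*

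$$
\sum_{t=1}^T\mathbb E\big[\rho(Z_t)^2\big]\ \le\ \frac{\Delta_1(T)}{4-2c}\ \le\ \sum_{k=0}^{T-1}\rho(z_1+k). \tag{3.3}
$$

*Proof.* Choose $\Phi:\mathbb Z\to\mathbb R$ with $\Phi(z+1)-\Phi(z)=\rho(z)$. Given the past, $Z_t=z$ and the action $a_t$, we have the following conditional expectations.

| Quantity | $a_t=+1$ | $a_t=0$ |
|---|---|---|
| $\rho(Z_{t+1})-\rho(Z_t)$ | $-\delta(z)$ | $-L\delta(z)$ |
| $\frac12d_t\,\rho(Z_t)$ | $\frac12\rho(z)$ | $\rho(z)^2$ |
| $\Phi(Z_{t+1})-\Phi(Z_t)$ | $\rho(z)$ | $\rho(z)^2+\psi(z)$ |

In each column, the second entry is at least $\rho(z)^2$ and at most the third entry. By (2.2), the expectations of the second row sum over $t\le T$ to $\Delta_1(T)/(4-2c)$. Those of the third row sum to
$$
\mathbb E\,\Phi(Z_{T+1})-\Phi(z_1)\le\Phi(z_1+T)-\Phi(z_1),
$$
because $\Phi$ is increasing. This proves (3.3).

By the first row, $\rho(Z_t)$ is a bounded supermartingale, so it converges almost surely to some $Y$. Divide (3.3) by $T$ and let $T\to\infty$. The left side tends to $\mathbb E[Y^2]$ and the right side to $0$. Thus $Y=0$, which means that $Z_t\to\infty$. ∎

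### 3.4. On the Informed Bettor's Best Response (Theorem 1)

Measure profits in units of $2-c$. By (2.1), an honest bet at $z$ earns $h(z):=\rho(z)-\kappa$, and a bluff earns $-\rho(z)-\kappa$. Expanding $Lh(z)/\rho(z)$ shows that the inequality in (3.2) is exactly $Lh(z)<0$.

**Lemma 3.** *We have $\bar z<+\infty$. If $z<\bar z$, then $Lh(z)\ge0$ and $h(z)>0$. If $z\ge\bar z$, then $Lh(z)<0$. If $\bar z=-\infty$, then $h<0$ everywhere.*

*Proof.* Since $Lh=L\rho-2\kappa\rho$,
$$
Lh(z)=2\rho(z)h(z)-q(z)\delta(z-1)=h(z)^2+\psi(z)-\kappa^2 .
$$
Suppose $Lh(z)\ge0$. The first expression forces $h(z)>0$, so $h(z-1)>h(z)>0$. The second expression and Lemma 2 then give $Lh(z-1)>Lh(z)\ge0$. Hence $\{Lh\ge0\}=\{z<\bar z\}$. This set is not all of $\mathbb Z$, because $h(z)\to-\kappa$ as $z\to+\infty$.

Finally, suppose $h\ge0$ somewhere. As $z\to-\infty$, the product $\rho(z)h(z)$ has a positive limit, while $\delta(z-1)\to0$. So $Lh(z)>0$ for some $z$, and $\bar z>-\infty$. ∎

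**Proof of Theorem 1.**

*Step 1: the value function.* Suppose first that $\bar z$ is finite. Define $w>0$ by
$$
w(z)=h(z)\quad(z<\bar z),\qquad w(z)=\frac{q(z)}{p(z)}\,w(z-1)\quad(z\ge\bar z).
$$
At $\bar z-1$ we have $h=w\le\rho$, and $w=C\delta$ for some constant $C>0$. On $\{z\ge\bar z\}$ we have $Lw=0$, whereas Lemmas 3, 2 and 1 give $Lh<0$, $L\rho\ge0$ and $L\delta\ge0$. Every sequence $u$ satisfies $p(z)u(z)=q(z)u(z-1)+Lu(z)$, so induction yields

$$
h(z)<w(z)\le\min\{\rho(z),\,C\delta(z)\}\qquad(z\ge\bar z). \tag{3.4}
$$

If $\bar z=-\infty$, take $w=0$ and $C=1$. Then $Lw=0$, and (3.4) holds by Lemma 3.

In both cases $0\le w\le\rho$ on $\mathbb Z$. Since $\delta$ is summable, the function $W(z):=\sum_{k\ge z}w(k)$ is finite. It is nonnegative and nonincreasing, and it tends to $0$ at $+\infty$.

*Step 2: the three actions.* Let $A(z,a)$ be the expected profit of action $a$ at state $z$, plus the expected change in $W$. Then
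$$
A(z,+1)=h(z)-w(z),\qquad A(z,0)=-Lw(z),\qquad A(z,-1)=w(z-1)-\rho(z)-\kappa .
$$

- For $z<\bar z$, we have $A(z,+1)=0$ and $A(z,0)=-Lh(z)\le0$.
- For $z\ge\bar z$, we have $A(z,0)=0$, and $A(z,+1)<0$ by (3.4).
- For every $z$, we have $A(z,-1)\le\delta(z-1)-\kappa<0$, by $w\le\rho$ and Lemma 1.

*Step 3: verification.* Each $Z_t$ takes finitely many values. So for any strategy started at $z_1$, summing over periods gives

$$
\frac{V(T)}{2-c}=W(z_1)-\mathbb E\,W(Z_{T+1})+\sum_{t=1}^T\mathbb E\,A(Z_t,a_t)\le W(z_1). \tag{3.5}
$$

Under $\xi_1^*$, every $A(Z_t,a_t)$ is zero. Moreover, $W(Z_t)$ is bounded, because either $W=0$, or $\bar z$ is finite and $Z_t\ge\min\{z_1,\bar z-1\}$. Proposition 1 and bounded convergence give $\mathbb E\,W(Z_{T+1})\to0$. Hence $\xi_1^*$ attains the bound (3.5) in the limit. It is therefore a best response, and $J^1=(2-c)W<\infty$.

If a strategy has $\mathbb E\,A(Z_t,a_t)<0$ for some $t$, it falls short of the bound by a fixed amount for all $T\ge t$. So every best response has $A(Z_t,a_t)=0$ almost surely for all $t$. By Step 2, this proves the last statement. ∎

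### 3.5. On the Market Maker's Regret (Theorem 2)

**Proof of Theorem 2.** By Theorem 1, a best response never bluffs, so Proposition 1 applies with $z_1=0$. It gives $Z_t\to\infty$ and statement 3.

Since $\rho(Z_t)=\int_{s_t}^{m_1}f_1$, the ratio $\rho(Z_t)/\mathfrak d_t$ lies between the minimum and the maximum of $f_1$ on $[m_0,m_1]$, both of which are positive. Hence $\mathfrak d_t\to0$, and it suffices to prove statement 2 for $\rho(Z_t)$. Using $Z_t\le t-1$, the Cauchy–Schwarz inequality and (3.3),
$$
\sum_{k=0}^{T-1}\frac1{r_0+rk}\le\sum_{t=1}^T\mathbb E\,\rho(Z_t)\le\Big(T\sum_{t=1}^T\mathbb E\big[\rho(Z_t)^2\big]\Big)^{1/2}=O\big(\sqrt{T\log T}\big).
$$
The left side diverges. ∎

This completes the proof of the result of BFKS. A second-moment estimate sharpens it.

**Corollary 1.** *In the setting of Theorem 2, $\mathbb E\,\mathfrak d_t=\Theta(t^{-1/2})$ and $\Delta(T)=\Theta(\log T)$.*

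*Proof.* At state $z$, the expected increase of $(Z_t^+)^2$ is at most $1$ if $z\le0$, and at most $2\bar z$ if $0<z<\bar z$. In the remaining states the informed bettor waits, and the increase is $1+4z\rho(z)\le1+4/r$. Hence $\mathbb E\,Z_{t+1}^+\le K\sqrt t$ for some constant $K$.

By Jensen's inequality,
$$
\mathbb E\,\rho(Z_t)\ge\mathbb E\big[(r_0+rZ_t^+)^{-1}\big]\ge(r_0+rK\sqrt t)^{-1}.
$$
Together with (3.3), this gives both lower bounds.

For the remaining upper bound, note that $\mathbb E\,d_t\ge2\,\mathbb E\,\rho(Z_t)$ and that $\mathbb E\,\rho(Z_t)$ is nonincreasing. Therefore $2T\,\mathbb E\,\rho(Z_T)\le\mathbb E\,Z_{T+1}\le K\sqrt T$. ∎

## 4. Concluding Remarks

Sections 3.3 and 3.4 use only the two inequalities of Lemma 1 and the fact that $\rho:\mathbb Z\to(0,\frac12)$ decreases strictly to zero. Any symmetric pricing function with these properties therefore induces a threshold best response and has regret at most $(4-2c)\sum_{k=0}^{T-1}\rho(k)$.

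The lower bound in Corollary 1 concerns the policy (3.1) only. We do not address the conjecture of BFKS that no policy achieves bounded regret.

## Appendix A: The Key Inequality (Lemma 1)

**Proof of Lemma 1.** Write $\theta=-\rho'$ and $y=r_0+r|x|$. For $x<0$, differentiating (3.1) gives $\tilde s'(x)=r/\big(y^2f_0(\tilde s(x))\big)$. Hence
$$
\theta(x)=\frac r{y^2}\quad(x\ge0),\qquad \theta(x)=\frac r{y^2}\cdot\frac{f_1(\tilde s(x))}{f_0(\tilde s(x))}\quad(x\le0).
$$
The two formulas agree at $0$, because $f_0(\bar m)=f_1(\bar m)$. So $\theta$ is continuous and positive, and $\delta(z)=\int_z^{z+1}\theta$. The bound
$$
\theta\le\zeta_0r/r_0^2<2\kappa/r_0<\kappa
$$
gives $\delta<\kappa$.

It remains to show that $\delta(z)/\delta(z-1)\ge q(z)/p(z)$. For $z\ge1$, put $y=r_0+rz$. Since $r<2$,
$$
\frac{\delta(z)}{\delta(z-1)}=\frac{y-r}{y+r}\ge\frac{y-2}{y+2}=\frac{q(z)}{p(z)}.
$$

For $z\le0$, we use $r<2$ and $r\zeta_1^-\le2r_0$ to obtain

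$$
(\log\theta)'(x)=-\frac{2r}y\ge-\frac4{r_0}\quad(x>0),\qquad
(\log\theta)'(x)\ge\frac{r\zeta_1}{y^2}+\frac{2r}y\ge-\frac2{r_0}\quad(x<0). \tag{A.1}
$$

Thus $\theta(x)\ge e^{-4/r_0}\,\theta(x-1)$ for every real $x$. Integrating over $[z,z+1]$ and using $\rho(z)\ge\rho(0)=1/r_0$, we get
$$
\frac{\delta(z)}{\delta(z-1)}\ge e^{-4\rho(z)}\ge\frac{1-2\rho(z)}{1+2\rho(z)}=\frac{q(z)}{p(z)}.
$$
The last inequality is $\log\frac{1+v}{1-v}\ge2v$ for $0\le v<1$. ∎

**Remark 1.** In the April 2020 version of BFKS, Step 1 of the proof of Lemma G.2 derives the single-crossing property from the claim that $(\log\theta)'>0$ on $(-\infty,0)$. That calculation has $2/y$ in place of the term $2r/y$ in (A.1), and the claim can fail. With $a=(m_1-m_0)/2$,
$$
(\log\theta)'(0-)=\frac{2r}{r_0^2}\Big(r_0-\frac{f_\epsilon'(a)}{f_\epsilon(a)^2}\Big).
$$
This is negative for every $r$ if the density rises steeply enough at $a$, which Assumption 1 allows. Our argument needs only (A.1), so their theorems hold with their stated $\bar r$.

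## Appendix B: On the Failure of Bayesian Policies

A Bayesian policy posts $s_t=s^B(b_t)$. Here $b_t$ is the posterior probability of $H_1$, computed from a prior $b_1\in(0,1)$ as if every bet were myopic. BFKS require $s^B$ to have limits at $0$ and $1$; we need only $\sigma:=s^B(0+)$. The next result is their Theorem 1. The idea of misleading the market maker while betting honestly more often than not comes from their Section 3.2.

**Proposition B.1.** *For every Bayesian policy and all sufficiently small $c>0$, there is a hypothesis $H_i$ under which every best response gives $\Delta_i(T)=\Omega(T)$ and $\mathbb P(\mathfrak d_t\not\to0)>0$.*

*Proof.* A positive bet at line $s$ raises the log-odds of $b_t$ by $U(s)=\log\frac{1-F_1(s)}{1-F_0(s)}$. A negative bet lowers them by $D(s)=\log\frac{F_0(s)}{F_1(s)}$. Both functions are continuous and positive on $[s_L,s_H]$. We first find a strategy with linear profit.

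If $\sigma>m_0$, take $i=0$ and always bet $-1$. Then $b_t\to0$ and $s_t\to\sigma$. The profit per bet tends to $(2-c)[F_0(\sigma)-\frac12-\kappa]$, which is positive for small $c$.

If $\sigma\le m_0$, take $i=1$. At $\sigma$ we have $F_1<F_0\le\frac12$, so $F_1(1-F_1)<F_0(1-F_0)$. This says that $U(\sigma)<D(\sigma)$. Choose $n$ with $(n+1)U(\sigma)<nD(\sigma)$, and call $n$ negative bets followed by $n+1$ positive bets a *block*.

The log-odds move by a bounded amount within a block. By continuity, there are $M,\eta>0$ such that every block started with log-odds below $-M$ lowers them by at least $\eta$. Bet $-1$ until the log-odds are below $-M$, and then repeat blocks forever. Again $s_t\to\sigma$. The profit per block tends to $(2-c)[\frac12-F_1(\sigma)-(2n+1)\kappa]$, which is positive for small $c$.

In either case, every best response has $\liminf_TV(T)/T>0$. In (2.2), a myopic bet contributes $(4-2c)(\frac12-F_i(s_t))^2\ge0$ in conditional expectation, and an informed bet contributes its expected profit plus $c/2$. Hence $\Delta_i(T)\ge V(T)=\Omega(T)$.

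Finally, (2.1) gives $V(T)\le(2-c)\sum_{t\le T}\mathbb E\,|\frac12-F_i(s_t)|$. If $s_t\to m_i$ almost surely, this bound would be $o(T)$, a contradiction. ∎
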